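# On a Cube-Root Law for an Active Set Method in Proximity Graph Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations the active set method SolveNNQ of Cheng and Wong needs to halve the optimality gap of the ZHLG proximity graph problem, which has $\nu=n(n-1)/2$ variables for $n$ points. The known bound is roughly $\sqrt\nu$ and rests on an assumption about step lengths. Let the two parameters of the problem be fixed and positive. For the monotone rule, which SolveNNQ follows after a set number of iterations, we prove the bound $O(n^{1/3})=O(\nu^{1/6})$ without that assumption. This is optimal: for suitable points in $\mathbb R^n$ and a suitable initial active set, every method that keeps the positive variables and frees only violated ones needs $\Omega(n^{1/3})$ iterations. The lower bound loses only a factor $n^\varepsilon$ in polylogarithmic dimension. For the pruning rule, with which SolveNNQ begins, the exponent $1/2$ cannot be lowered. From a suitable start, on points in $\mathbb R^n$, that rule needs $\Omega(\sqrt\nu/\log^4\nu)$ iterations even if it frees all violated variables.

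## 1 Introduction

We study the cost of fitting a proximity graph to points $p_1,\dots,p_n\in\mathbb R^d$. In the model of Zhang et al. [14], called the ZHLG problem, the edge weights $x\in\mathbb R^\nu$ minimize

$$\frac1d\sum_{i<j}\|p_i-p_j\|^2x_{ij}+\frac\mu2\|Ux-1_n\|^2+\frac\rho2\|x\|^2\quad\text{subject to }x\ge0 .$$

Here $U$ is the unsigned incidence matrix of the complete graph. We assume that $\mu,\rho>0$ and write $\kappa=\mu/\rho$. The condition number is $\Theta(1+\kappa n)$.

Cheng and Wong [2] solve this problem with a method called SolveNNQ. Each iteration optimizes exactly over a set of free variables, with the others fixed at zero, and then updates the set by one of two rules. The *pruning rule* discards the free variables that are zero and frees the $\tau$ most violated variables. The *monotone rule* discards nothing and frees all violated variables. It takes over for good after $\beta_1$ iterations.

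Cheng and Wong prove that the gap falls by a factor $e$ in $O(\lambda\sqrt{\nu\log\nu})$ iterations. They assume that $\beta_1$ is not exceeded, and that a certain line search always covers a $1/\lambda$ fraction of the distance to the optimum $x_*$. They also show that the monotone rule stops within $|\mathrm{supp}(x_*)|$ iterations, a number that can be $\Theta(n^2)$. They ask for better convergence under weaker assumptions. We determine how far this can go for each rule.

### 1.1 Related work

Daitch et al. [5] used a pruning scheme to compute another proximity graph. The bound $|\mathrm{supp}(x_*)|$ follows the argument of Clarkson [4] for linear programming. Standard arguments give methods of this kind a rate proportional to the condition number (see [11] and Lemma 1), which is $O(n)$ for fixed $\kappa$. Accelerated gradient methods [12] need $O(\sqrt n)$ gradient steps. Growing sets of free variables have been analyzed for regularized PageRank [13], where only variables of the optimal support are ever freed. ZHLG lacks that property.

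Exponential lower bounds are known for methods that insert one variable at a time. De Loera et al. [6] gave one for Wolfe's method. Disser and Mosis [7] recently gave one for the Lawson–Hanson algorithm by embedding a linear program with a quadratic penalty. Both constructions design the matrix and count the steps to exact termination. In ZHLG the Hessian is prescribed.

We borrow several tools. The upper bound uses the theorem of Chvátal and Szemerédi [3] on short directed cycles. The role of the simplicity of the graph is reminiscent of the bound of Even and Tarjan [9] on blocking flow phases. The low-dimensional point sets adapt the Reed–Solomon contact graphs of Karthik and Manurangsi [10]. Section 4 uses a penalty embedding in the spirit of [7], applied to a variant of the flow counters of Zadeh [15] and of Disser and Skutella [8].

**Our contributions.** The table gives the worst-case number of iterations needed to halve the gap, with $\Lambda=\ln(3+\kappa n)$.

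| Rule | Upper bound | Lower bound |
|---|---|---|
| Monotone | $O(\min\{n,\,1+(\kappa n)^{1/3}\})$ (Theorem 1) | the same (Theorem 2) |
| Pruning, all violated variables freed | $O(1+\kappa n)$ (Lemma 1) | $\Omega(\kappa n/\Lambda^4)$ if $\Lambda\le c_0n$ (Theorem 3) |

Here $c_0>0$ is an absolute constant. The upper bounds hold for every point set and every start. The lower bounds use points in $\mathbb R^n$ and a chosen initial active set.

Thus the monotone rule needs only the cube root of the condition number. Theorem 2 shows that no choice of $\tau$, of thresholds, or of which violated variables to free can do better. For fixed $\mu$ and $\rho$, it also gives $\Omega(n^{(1-\varepsilon)/3})$ in dimension $O(\log^{2/\varepsilon}n)$. Pruning can cost nearly the whole condition number. With the choice $\beta_0=3\tau$ of [2], this holds for every batch size $\tau$ that is a perfect square and at most a small constant times $n^2/\Lambda^2$, until $\beta_1$ is exceeded.

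We count iterations in exact arithmetic, and we do not bound the sizes of the subproblems. The lower bounds do not cover the random start used in [2]; see the end of Section 3.

## 2 Algorithm

**Notation.** After dividing by $\mu$ and dropping a constant, the objective is

$$f(x)=Q(x)-\langle w,x\rangle,\qquad Q(x)=\tfrac12\|Ux\|^2+\tfrac1{2\kappa}\|x\|^2,\qquad w_{ij}=2-\frac{\|p_i-p_j\|^2}{\mu d}.$$

We call $w_{ij}$ the *profit* of the pair $ij$. We have

$$(\nabla f(x))_{ij}=(Ux)_i+(Ux)_j+x_{ij}/\kappa-w_{ij}.$$

Let $F_r$ be the $r$-th set of free pairs, that is, the complement of the active set. Let $x_r$ minimize $f$ over the non-negative vectors supported in $F_r$. Put $v_r=\nabla f(x_r)$, $v_*=\nabla f(x_*)$ and $g_r=f(x_r)-f(x_*)$.

**KKT conditions and violated pairs.** The vector $v_r$ is non-negative on $F_r$ and vanishes on $\mathrm{supp}(x_r)$. Hence, for every $x$,

$$f(x)-f(x_r)=\langle v_r,x\rangle+Q(x-x_r). \tag{1}$$

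The same identity holds for $x_*$, with $v_*\ge0$. The set of *violated* pairs is $E_r=\{e:(v_r)_e<0\}$. It is disjoint from $F_r$.

**Algorithm specification.** SolveNNQ has parameters $\tau$, $\beta_0>\tau$ and $\beta_1$. Iteration $r$ acts as follows.

1. If $E_r=\emptyset$, stop. We then set $x_s=x_*$ for all $s>r$.
2. If $|E_r|\ge\beta_0$ and $r\le\beta_1$, let $F_{r+1}$ consist of $\mathrm{supp}(x_r)$ and the $\tau$ pairs with the most negative entries of $v_r$.
3. Otherwise, let $F_{r+1}=F_r\cup E_r$.

More generally, a run is *admissible* if $\mathrm{supp}(x_r)\subseteq F_{r+1}\subseteq F_r\cup E_r$ for all $r$. A run *needs $T$ iterations to halve the gap* if $g_{1+i}>g_1/2$ for all $i<T$.

We include the following standard bound for comparison.

**Lemma 1.** *Let $\tau\le\nu$. If $F_{r+1}$ contains $\mathrm{supp}(x_r)$ and the $\min\{\tau,|E_r|\}$ most violated pairs, then $g_{r+1}\le\bigl(1-\frac{\tau}{\nu(1+2\kappa n)}\bigr)g_r$.*

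*Proof.* Let $u=\max\{-v_r,0\}$, and let $u'$ be its restriction to those most violated pairs. By (1),
$$g_r\le\sum_{e\in E_r}\bigl(u_e(x_*)_e-(x_*)_e^2/(2\kappa)\bigr)\le\kappa\|u\|^2/2 .$$
The Hessian has norm at most $L=2n+1/\kappa$. So the step $u'/L$ lowers $f$ by at least $\|u'\|^2/(2L)\ge\tau\|u\|^2/(2\nu L)$. ∎

**Expansions.** Let $H$ be a simple graph with incidence matrix $U_H$ and edge profits $\omega$. An *$(m,D)$-expansion* of $(H,\omega)$ is an instance with a cluster of $m$ points for each vertex, and possibly some further points. For each edge $e$, it has a $D$-regular bipartite graph between the two clusters, called the *block* of $e$. The pairs in this block have profit $\omega_e$. All pairs outside the blocks have negative profit, so they are never violated. Define

$$\Phi(X)=\tfrac12\|U_HX\|^2+\tfrac\eta2\|X\|^2-\langle\omega,X\rangle,\qquad\eta=\frac1{\kappa D}.$$

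The *uniform vector* of $X$ has the value $X_e/D$ on the block of $e$, and is zero outside the blocks.

**Lemma 2.**

(i) *Multiplying $w$ by $\theta>0$ multiplies all iterates and gradients by $\theta$ and all gaps by $\theta^2$. Every $w\in\mathbb R^\nu$ has a positive multiple that is the profit vector of $n$ points in $\mathbb R^n$.*

(ii) *Let $x$ be supported on the blocks of an expansion, and let $mX_e$ be its sum over the block of $e$. Then $f(x)\ge m\Phi(X)$. If $x$ is uniform, then equality holds, and $\nabla f(x)$ equals $(\nabla\Phi(X))_e$ on the block of $e$.*

*Proof.* The first claim in (i) follows from homogeneity. Let $W$ be the symmetric matrix with zero diagonal and entries $w_{ij}$. For small $\theta>0$, the matrix $\mu n(I+\theta W/2)$ is positive definite. Points in $\mathbb R^n$ with this Gram matrix have profits $\theta w$.

For (ii), the mean of $Ux$ over a cluster is the corresponding entry of $U_HX$, and the mean of $x$ over the block of $e$ is $X_e/D$. The Cauchy–Schwarz inequality gives $f(x)\ge m\Phi(X)$. The claims for uniform $x$ follow by substitution. ∎

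## 3 Analysis for the monotone rule

We split $x_*-x_1$ into cycles that pass through few vertices of high degree. A pair is violated in at most one monotone iteration, so each cycle meets a violated pair at such a vertex only a few times. The other encounters take place at low degree, where the Hessian is better conditioned.

### 3.1 A cycle decomposition

Our digraphs have no loops or parallel arcs, but may have cycles of length two. We use the following theorem of Chvátal and Szemerédi [3]; see also [1, Theorem 1.3]. *A digraph with $N$ vertices and minimum out-degree $k\ge1$ has a directed cycle of length at most $2N/(k+1)$.*

Fix a real number $\Delta>0$. Call a vertex *wide* if its out-degree exceeds $\Delta$.

**Lemma 3.** *A non-empty digraph with at most $N$ vertices and no sink has a directed cycle with at most $2N/\Delta$ wide vertices.*

*Proof.* We may assume that every cycle has a wide vertex. Then each vertex $u$ has a path, possibly of length zero, whose last vertex $\pi(u)$ is its only wide vertex. Form a new digraph with an arc $(u,u')$ whenever $(\pi(u),u')$ is an original arc.

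All out-degrees of the new digraph exceed $\Delta$, so $\Delta<N$. It therefore has a loop or a cycle of length at most $2N/\Delta$. Replace each arc $(u,u')$ of this loop or cycle by the path from $u$ to $\pi(u)$, followed by the arc $(\pi(u),u')$. The resulting closed walk leaves wide vertices at most $2N/\Delta$ times. Any cycle contained in it will do. ∎

**Lemma 4.** *Every non-negative circulation on a digraph with $N$ vertices is a sum of flows $t_Z>0$ around simple directed cycles $Z$, on which vertices can be marked so that:*

(i) *each cycle has at most $2N/\Delta$ marked vertices;*

(ii) *for each vertex $u$, the cycles on which $u$ is unmarked leave $u$ through at most $\Delta$ distinct arcs.*

*Proof.* The arcs with positive flow span a digraph with no sink. Take a cycle from Lemma 3, mark its wide vertices, subtract as much flow around it as possible, and repeat. Out-degrees never increase. So when $u$ first appears unmarked, at most $\Delta$ arcs leaving $u$ still carry flow. ∎

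### 3.2 Convergence

**Lemma 5.** *If $F_{r+1}=F_r\cup E_r$ for all $r\ge1$, then $\sum_{r\ge1}g_r\le Kg_1$, where $K=\min\{n,\;7(\kappa n)^{1/3}+4\}$.*

*Proof.* The sets $F_1,E_1,E_2,\dots$ are pairwise disjoint. Let $\delta=x_*-x_1$ and $y_r=x_{r+1}-x_r$. By (1), we have $Q(\delta)\le g_1$ and $Q(y_r)\le g_r-g_{r+1}$. Define $a_i=\max_r|(Uy_r)_i|$. Then

$$\|U\delta\|^2\le 2g_1,\qquad\|a\|^2\le2g_1,\qquad\|\delta\|^2\le2\kappa g_1,\qquad\sum_r\|y_r\|^2\le2\kappa g_1. \tag{2}$$

If $ij\in E_r$, then $(v_{r+1})_{ij}\ge0$ and $(y_r)_{ij}\ge0$. Therefore

$$-(v_r)_{ij}\le(v_{r+1}-v_r)_{ij}\le a_i+a_j+(y_r)_{ij}/\kappa. \tag{3}$$

*The circulation.* Take vertices $i^+$ and $i^-$ for each point $i$, and one more vertex $o$. There are $N=2n+1\le3n$ vertices.

- If $\delta_{ij}>0$, send $\delta_{ij}$ along $(i^+,j^-)$ and along $(j^+,i^-)$. If $\delta_{ij}<0$, send $|\delta_{ij}|$ along the two reversed arcs. These are the *arcs of the pair $ij$*.
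- If $(U\delta)_i>0$, send $(U\delta)_i$ along $(o,i^+)$ and along $(i^-,o)$. If $(U\delta)_i<0$, send $|(U\delta)_i|$ along the two reversed arcs. These are the *arcs of the point $i$*.

This is a circulation $\varphi$. Decompose it by Lemma 4. For a cycle $Z$, let $\delta^Z_{ij}$ be $\frac12t_Z\,\mathrm{sign}(\delta_{ij})$ times the number of arcs of $ij$ on $Z$. Then $\sum_Z\delta^Z=\delta$.

By flow conservation at $i^+$ and $i^-$, the entry $(U\delta^Z)_i$ is $\frac12t_Z\,\mathrm{sign}((U\delta)_i)$ times the number of arcs of the point $i$ on $Z$. Thus $\delta^Z$ agrees in sign with $\delta$, and $U\delta^Z$ agrees in sign with $U\delta$, in every non-zero coordinate.

*The cost of omitting cycles.* Define

$$\gamma_Z=-\langle v_*,\delta^Z\rangle+\tfrac12\langle U\delta^Z,U\delta\rangle+\tfrac1{2\kappa}\langle\delta^Z,\delta\rangle .$$

If $(v_*)_e>0$, then $(x_*)_e=0$, so $\delta_e\le0$. Hence all three terms are non-negative. Moreover, $\sum_Z\gamma_Z=f(x_*-\delta)-f(x_*)=g_1$.

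For any set $\mathcal Z$ of cycles, let $\delta'=\sum_{Z\in\mathcal Z}\delta^Z$. The point $x_*-\delta'$ lies coordinatewise between $x_1$ and $x_*$, so it is feasible. The agreement of signs gives $\|\delta'\|^2\le\langle\delta',\delta\rangle$ and $\|U\delta'\|^2\le\langle U\delta',U\delta\rangle$. Therefore

$$f(x_*-\delta')-f(x_*)\le\sum_{Z\in\mathcal Z}\gamma_Z. \tag{4}$$

Let $\mathcal Z_r$ be the set of cycles $Z$ that contain an arc of a pair in $E_r$ with an endpoint marked on $Z$. Let $z_r=x_*-\sum_{Z\in\mathcal Z_r}\delta^Z$. The sets $E_r$ are disjoint, and a marked vertex meets two arcs of its cycle. So each cycle belongs to at most $4N/\Delta$ of the sets $\mathcal Z_r$. By (4),

$$\sum_r\bigl(f(z_r)-f(x_*)\bigr)\le\frac{12n}{\Delta}\,g_1. \tag{5}$$

*Comparing $x_r$ with $z_r$.* By (1), (3) and $z_r\ge0$,

$$f(x_r)-f(z_r)\le-\langle v_r,z_r\rangle\le\sum_{ij\in E_r}(a_i+a_j)(z_r)_{ij}+\frac1\kappa\sum_{e\in E_r}(y_r)_e(z_r)_e. \tag{6}$$

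For $e\in E_r$ we have $(x_1)_e=0$, and hence $(z_r)_e=\sum_{Z\notin\mathcal Z_r}\delta^Z_e\le\delta_e$. Sum (6) over $r$. By the disjointness of the $E_r$, the Cauchy–Schwarz inequality and (2), the last terms add up to at most $2g_1$.

Consider the first terms. For $u\ne o$, let $\theta_u$ be the sum of $t_Z$ over the cycles on which $u$ is unmarked. An arc of $ij\in E_r$ on a cycle $Z\notin\mathcal Z_r$ contributes $\frac12t_Z(a_i+a_j)$. Both of its ends are unmarked, and it leads from a plus vertex to a minus vertex. No two such arcs of one cycle share a vertex. So the first terms add up to at most

$$\tfrac12\sum_ia_i(\theta_{i^+}+\theta_{i^-})\le\|a\|\,\|\theta\|/\sqrt2\le\sqrt{g_1}\,\|\theta\| .$$

By Lemma 4(ii) and the Cauchy–Schwarz inequality,
$$\theta_u\le\varphi(u,o)+\Bigl(\Delta\sum_{u'\ne o}\varphi(u,u')^2\Bigr)^{1/2}.$$
Hence $\|\theta\|\le\|U\delta\|+\sqrt{2\Delta}\,\|\delta\|\le(\sqrt2+2\sqrt{\kappa\Delta})\sqrt{g_1}$. Together with (5), this gives

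$$\sum_rg_r\le\Bigl(\frac{12n}\Delta+2\sqrt{\kappa\Delta}+4\Bigr)g_1 .$$

The choice $\Delta=4n^{2/3}\kappa^{-1/3}$ makes the factor $7(\kappa n)^{1/3}+4$.

*The factor $n$.* Now let $\mathcal Z_r$ consist of all cycles that contain an arc of a pair in $E_r$. Then $z_r$ vanishes on $E_r$, so $f(x_r)\le f(z_r)$ by (1). A simple cycle has at most $n$ arcs that leave plus vertices, so it lies in at most $n$ of the sets $\mathcal Z_r$. By (4), $\sum_rg_r\le ng_1$. ∎

**Theorem 1.** *Apply SolveNNQ to any ZHLG instance with $\mu,\rho>0$, from any initial active set. For all $r>\beta_1$ and $i\ge0$,*

$$g_{r+i}\le\frac{\min\{n,\;7(\kappa n)^{1/3}+4\}}{i+1}\;g_r .$$

*Proof.* Apply Lemma 5 to the run that starts at $F_r$. The gaps are non-increasing, so $(i+1)g_{r+i}\le Kg_r$. ∎

The proof holds for every profit vector $w$, whether or not it comes from a point set.

### 3.3 A matching lower bound

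Let $H$ be a cycle with $2L$ edges, where $L\ge3$. Its edges are alternately called *anchors* and *links*, and one link $e_0$ is special. Let $\hat X$ be $B=3L/\eta$ on the anchors and zero on the links. The profits are $2B+3L$ on the anchors, $2B+2L$ on $e_0$, and $2B-1$ on the other links. Then $\nabla\Phi(\hat X)$ is $0$ on the anchors, $-2L$ on $e_0$, and $1$ on the other links.

**Lemma 6.** *Take an $(m,D)$-expansion of this graph with $\kappa D\ge8L^2$. Let $F_1$ be the union of the anchor blocks. Every admissible run needs $L/2$ iterations to halve the gap.*

*Proof.* By the KKT conditions, $x_1$ is the uniform vector of $\hat X$. Lower every anchor by $4L^2\le B$ and raise every link by the same amount. This preserves $U_H\hat X$ and changes $\Phi$ by
$$-4L^2(L+1)+16\eta L^5\le-2L^3 .$$
So $g_1\ge2mL^3$.

Call an anchor *reached* once a pair in the block of an adjacent link has been freed. Until then, its block stays free and is isolated from all other free pairs, so the solution on it does not change. A link other than $e_0$ between two unreached anchors therefore has gradient $1$, and none of its pairs can be freed. Hence, after $s$ iterations, at most $s$ anchors on each side of $e_0$ have been reached.

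Let $1\le s<L/2$. Obtain $X$ from $x_{1+s}$ as in Lemma 2(ii), and let $Y=X-\hat X$. Then $Y$ is supported on a path that consists of $e_0$ and $2s-1$ edges on each side of it. On each side, $Y_{e_0}$ is an alternating sum of $2s$ entries of $U_HY$. It follows that $\|U_HY\|^2\ge Y_{e_0}^2/s$. Since $Y\ge0$ on the links,

$$\Phi(X)-\Phi(\hat X)\ge-2LY_{e_0}+\frac{Y_{e_0}^2}{2s}\ge-2L^2s>-L^3 .$$

By Lemma 2(ii), $f(x_1)-f(x_{1+s})<mL^3\le g_1/2$. ∎

**Theorem 2.**

(i) *Let $L=\lfloor\min\{n/4,(\kappa n/32)^{1/3}\}\rfloor\ge3$. There are $n$ points in $\mathbb R^n$ and an initial active set from which every admissible run needs $L/2$ iterations to halve the gap.*

(ii) *Fix $\mu,\rho>0$ and $0<\varepsilon<1/2$. For infinitely many $n$, there are $n$ points in dimension $O(\log^{2/\varepsilon}n)$ and an initial active set from which every admissible run needs $\Omega(n^{(1-\varepsilon)/3})$ iterations to halve the gap.*

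*Proof.* For (i), take $m=D=\lceil8L^2/\kappa\rceil$. The clusters contain $2Lm\le2L+16L^3/\kappa\le n$ points. Apply Lemmas 2(i) and 6.

For (ii), let $q$ be a large prime, and put
$$k=\lfloor q^\varepsilon\rfloor,\qquad m=q^k,\qquad D=\binom qk\ge(q/k)^k\ge m^{1-\varepsilon}.$$
Let $L$ be the largest multiple of $q$ with $8L^2\le\kappa D$. Then $L=\Theta(\sqrt D)$.

Let $o_0,\dots,o_{2L-1}$ be the vertices of a regular polygon with unit sides. For a polynomial $P$ over $\mathbb F_q$, let $\chi_P\in\{0,1\}^{q^2}$ be the indicator vector of its graph. Cluster $t$ consists of the $m$ points $(o_t,\chi_P)$ for which $P(z)-tz^k$ has degree less than $k$. If $P-P'$ has $j$ roots, then $\|\chi_P-\chi_{P'}\|^2=2(q-j)$. We compare the squared distances with $\ell=2(q-k)+1$.

- In adjacent clusters, $P-P'$ has degree $k$ and leading coefficient $\pm1$. This includes the last and first clusters, since $q$ divides $L$. The squared distance is $\ell$ if $P-P'$ has $k$ distinct roots, and is larger otherwise. The pairs at squared distance $\ell$ form a $D$-regular bipartite graph.
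- Within one cluster, $j\le k-1$, so the squared distance exceeds $\ell$.
- In distinct non-adjacent clusters $t,t'$ with $P\ne P'$, we have $j\le k$ and $\|o_t-o_{t'}\|>1$. The squared distance again exceeds $\ell$.
- In distinct clusters with $P=P'$, we have $t\equiv t'\pmod q$. So $\|o_t-o_{t'}\|^2\ge(2q/\pi)^2>\ell$.

Scale the points so that squared distance $\ell$ becomes $2\mu d$, where $d=q^2+2$. The $D$-regular graphs now have profit zero, and all other pairs have negative profit. The side lengths of a strictly convex polygon can be varied independently by small moves of its vertices. So a small perturbation gives an $(m,D)$-expansion whose block profits are a positive multiple of those in Lemma 6.

Finally, $n=2Lm=O(L^{3/(1-\varepsilon)})$ and $q^\varepsilon\le k+1\le\log_2n$. ∎

**Remarks on the start.** The anchors have the largest profits. So if $\tau=LmD$, $\beta_0\le2\tau$ and $\beta_1\ge1$, then SolveNNQ reaches the start of Lemma 6 in one iteration from the empty free set.

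A hard start must involve many points. Suppose that the pairs in $\mathrm{supp}(x_{\beta_1+1})$ touch only $n_0$ points. Iteration $\beta_1+1$ then frees every pair of positive profit that avoids these points. Every pair that is violated later touches one of them, and a simple cycle has at most $2n_0$ arcs of such pairs. The last step of the proof of Lemma 5 thus gives Theorem 1 with $2n_0+1$ in the numerator. The start and thresholds used in the experiments of [2] give $n_0=O(\log^2\nu)$. In that setting the monotone phase halves the gap every $O(\log^2\nu)$ iterations, but it begins by freeing all those pairs.

## 4 Analysis for the pruning rule

We build a flow network on which pruning makes exponentially many steps of comparable value. Two counters are placed in series, so that each one limits the progress of the other. The counters tolerate cost errors proportional to their flows. This allows a number of steps that is nearly linear in $1/\eta$.

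### 4.1 A counter

Arcs have costs and lower and upper bounds. An arc is *loose* if its flow is strictly between its bounds. An arc $(u,u')$ of cost $c$ at its lower bound is *usable* from $u$ to $u'$ at cost $c$. At its upper bound, it is usable from $u'$ to $u$ at cost $-c$.

When the loose arcs form a spanning tree, choose potentials with $\pi(u')-\pi(u)=c$ on the tree arcs. An arc that is usable from $y$ to $y'$ at cost $c$ has *reduced cost* $c+\pi(y)-\pi(y')$.

Let $M_j=3\cdot2^j-2$ and $R_j=16(j+1)2^j$. The network $N_0$ is one arc $(s,t)$ of level $0$, with bounds $[0,1]$ and cost $1$. For $j\ge1$, let $s',t'$ be the terminals of $N_{j-1}$, and write $M=M_{j-1}$. The network $N_j$ adds terminals $s,t$ and four arcs of level $j$:

- $A=(s,s')$ and $A'=(t',t)$ have bounds $[-1,M+1]$ and cost $2^j$.
- $B=(s,t')$ and $B'=(s',t)$ have bounds $[0,M+2]$. Their costs are $R_{j-1}+4\cdot2^j$ and $R_{j-1}+9\cdot2^j$, respectively.

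A cost vector is *close* if it differs from these costs by at most $2^j$ on each arc of level $j$.

For each value $I\in[0,M_j]$ we define an $s$–$t$ flow in $N_j$. It is the obvious one in $N_0$. For $j\ge1$ it is given recursively by the following table.

| Stage | Range of $I$ | $A$ | $A'$ | $B$ | $B'$ | Value in $N_{j-1}$ |
|---|---|---|---|---|---|---|
| 1 | $[0,M]$ | $I$ | $I$ | $0$ | $0$ | $I$ |
| 2 | $[M,M+1]$ | $M$ | $I$ | $I-M$ | $0$ | $M$ |
| 3 | $[M+1,M+2]$ | $I-1$ | $M+1$ | $1$ | $I-M-1$ | $M$ |
| 4 | $[M+2,2M+2]$ | $M+1$ | $M+1$ | $I-M-1$ | $I-M-1$ | $2M+2-I$ |

The flow is integral at integers $I$, and affine between consecutive integers.

**Lemma 7.**

(i) *For an integer $i$ and $I\in(i-1,i)$, the loose arcs form a spanning tree $T_i$. For integer $I$, they form a spanning forest with two components, the $s$-side and the $t$-side.*

(ii) *At $I=0$, no arc is usable from the $t$-side to the $s$-side. At $I=M_j$, no arc is usable from the $s$-side to the $t$-side.*

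(iii) *For every close cost vector and every $T_i$, all non-tree arcs have positive reduced cost, and $0\le\pi(t)-\pi(s)\le R_j$.*

*Proof.* We use induction on $j$. The case $j=0$ is immediate.

The loose arcs of level $j$ are $\{A,A'\}$ on $[0,M]$, $\{A,A',B\}$ on $(M,M+1)$, and $\{A,B\}$ at $M+1$. They are $\{A,B,B'\}$ on $(M+1,M+2)$, and $\{B,B'\}$ on $[M+2,2M+2]$. This gives (i).

At both $I=0$ and $I=M_j$, the value in $N_{j-1}$ is zero. At $I=0$, the $s$-side contains $s'$, the $t$-side contains $t'$, and $B,B'$ are usable away from the $s$-side. At $I=M_j$, the $s$-side contains $t'$, the $t$-side contains $s'$, and $A,A'$ are usable towards the $s$-side. This gives (ii).

For (iii), let $c$ be close. Put $p=c(B)-c(A)$ and $p'=c(B')-c(A')$. Then $R_{j-1}<p<p'$ and $c(A),c(A')\ge0$. Let $V'=\pi(t')-\pi(s')$.

In stages 1 and 4, the induction hypothesis gives $0\le V'\le R_{j-1}$ and positive reduced costs in $N_{j-1}$. In stages 2 and 3, we have $V'=p$. The potentials in $N_{j-1}$ then arise from those of its last tree by raising the $t'$-side by a positive amount. By (ii), this increases the reduced cost of every arc between the two sides, including the arc that has left that tree.

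If one of $A,B$ is a non-tree arc, its reduced cost is $p-V'$. This happens only in stages 1 and 4, so it is positive. The non-tree arc among $A',B'$ has reduced cost $p'-V'>0$.

Finally, $\pi(t)-\pi(s)-c(A)-c(A')$ equals $V'$, $p$, $p'$ and $p+p'-V'$ in the four stages. Hence
$$0\le\pi(t)-\pi(s)\le c(B)+c(B')\le2R_{j-1}+15\cdot2^j\le R_j .\qquad∎$$

### 4.2 Two counters in series

Fix $k\ge2$, and write $R=R_k$ and $S=2M_k-1$. Take two copies of $N_k$, and identify the terminal $t$ of the first with the terminal $s$ of the second. Add a *return arc* from the terminal $t$ of the second to the terminal $s$ of the first. It has level $k$, bounds $[-1,M_k+1]$ and cost $-3R$.

In *state* $\ell\in\{0,\dots,S\}$, the first copy and the return arc carry $\ell/2$, and the second copy carries $(\ell+1)/2$. The net outflow of each node is the same in all states. In each state, exactly one copy carries an integer, and we call it *open*. The copies are open alternately.

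By Lemma 7(i), the loose arcs form a spanning tree in every state. In passing to the next state, one arc of the open copy enters the tree, and one arc of the other copy leaves it.

**Lemma 8.** *For every close cost vector, the following hold in state $\ell$.*

(i) *All arcs of negative reduced cost lie in the open copy. There are none if $\ell=S$.*

(ii) *If $\ell<S$, the arc about to enter has the unique smallest reduced cost, and this cost lies in $[-4R,-R/2]$.*

(iii) *If $\ell>0$, the arc that has just left has positive reduced cost.*

*Proof.* Lemma 7(iii) applies to the copy that is not open. It gives the first claim of (i). Together with the cost of the return arc, it also shows that $\pi(t)-\pi(s)\in[3R/2,4R]$ in the open copy.

Let the open copy carry $i$. Take either of $T_i$ and $T_{i+1}$ that exists. The potentials in the open copy arise from those of this tree by raising the $t$-side by some $\sigma\in[R/2,4R]$. This subtracts $\sigma$ from the reduced costs of the arcs usable from the $s$-side to the $t$-side. It adds $\sigma$ for the arcs usable in the opposite direction, and changes no others.

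The entering arc is the only arc of $T_{i+1}$ between the two sides. It carries the increase of the flow beyond $i$, so it is usable from the $s$-side to the $t$-side. Its reduced cost is therefore $-\sigma$, and all others exceed $-\sigma$. This proves (ii).

Likewise, the arc that has just left is the only arc of $T_i$ between the two sides, and it is usable from the $t$-side to the $s$-side. Its reduced cost is positive, which proves (iii). If $\ell=S$, then $i=M_k$, and Lemma 7(ii) shows that no reduced cost has been lowered. ∎

### 4.3 From flows to edge weights

Let $H$ be obtained by subdividing each arc once. It is a simple graph with $h=12k+6$ vertices. The half of an arc at its tail gets the cost of the arc, and the half at its head gets cost zero. Call this cost vector $c$.

In state $\ell$, let $\bar X_\ell$ assign the flow minus the lower bound to the tail half, and the upper bound minus the flow to the head half. Then $b=U_H\bar X_\ell$ does not depend on $\ell$. The support of $\bar X_\ell$ is a spanning tree $\mathcal T_\ell$ of $H$. Its non-zero entries at level $j$ lie in $[1/2,\,3\cdot2^j]$. The edges outside $\mathcal T_\ell$ correspond to the arcs that are not loose.

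Any cost vector $c'$ on $H$ induces arc costs, namely the cost of the tail half minus that of the head half. Suppose that $c'+U_H^ty$ vanishes on $\mathcal T_\ell$. Subtracting its entries on the two halves of each arc shows that $y$ restricts to potentials of the network. The same subtraction shows that its entries outside $\mathcal T_\ell$ are the reduced costs of the corresponding arcs.

Put $\xi=1/(32h^2R)$ and $\omega=U_H^tb-\xi c$. Up to a constant,

$$\Phi(X)=\tfrac12\|U_HX-b\|^2+\xi\langle c,X\rangle+\tfrac\eta2\|X\|^2 .$$

**Lemma 9.** *Suppose that $1/\eta\ge2^{k+19}(k+1)^3$. There are vectors $X_0,\dots,X_S\ge0$ and edges $e_0,\dots,e_{S-1}$ with the following properties, where $\mathcal E_\ell$ is the set of edges on which $\nabla\Phi(X_\ell)$ is negative.*

(i) *$\nabla\Phi(X_\ell)$ vanishes on $\mathrm{supp}(X_\ell)$, and $\mathcal E_S=\emptyset$. For $\ell<S$, the edge $e_\ell$ lies in $\mathcal E_\ell$ and has the unique smallest gradient entry.*

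(ii) *For $\ell<S$, we have $\mathrm{supp}(X_{\ell+1})\subseteq\mathrm{supp}(X_\ell)\cup\{e_\ell\}$, and $\mathcal E_{\ell+1}$ is disjoint from $\mathrm{supp}(X_\ell)\cup\mathcal E_\ell$.*

(iii) *$\Phi(X_0)-\Phi(X_\ell)\le24\Gamma\ell/S$, where $\Gamma=\Phi(X_0)-\Phi(X_S)>0$.*

*Proof.* The hypothesis gives $\eta\le\xi/4$. Let $X_\ell$ minimize $\Phi$ over all real vectors supported on $\mathcal T_\ell$. Put $z=X_\ell-\bar X_\ell$ and $G=\nabla\Phi(\bar X_\ell)=\xi c+\eta\bar X_\ell$.

The costs in one copy of $N_k$ add up to at most $\sum_{j\le k}R_j\le2R$, so $\|c\|_1\le7R$. Also $\|\bar X_\ell\|_1\le27\cdot2^k\le R$. Hence $\|G\|\le8\xi R$.

As $z$ is supported on a tree, each of its entries is a signed sum of distinct entries of $U_Hz$. So $\|z\|\le h\|U_Hz\|$. Optimality gives $\|U_Hz\|^2+\eta\|z\|^2=-\langle G,z\rangle$. Therefore

$$\|z\|\le h^2\|G\|\le\tfrac14,\qquad0\le\Phi(\bar X_\ell)-\Phi(X_\ell)=-\tfrac12\langle G,z\rangle\le\xi R. \tag{7}$$

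Thus $X_\ell$ is positive on $\mathcal T_\ell$, and is at most $4\cdot2^j$ at level $j$. It follows that $c'=c+(\eta/\xi)X_\ell$ induces close arc costs.

The vector $\nabla\Phi(X_\ell)=\xi c'+U_H^t(U_HX_\ell-b)$ vanishes on $\mathcal T_\ell$. So its other entries are $\xi$ times the reduced costs under $c'$. Let $e_\ell$ be the edge in $\mathcal T_{\ell+1}\setminus\mathcal T_\ell$. Lemma 8(i) and (ii) give (i).

The sets $\mathcal E_\ell$ and $\mathcal E_{\ell+1}$ lie in different copies. By Lemma 8(iii), the edge in $\mathcal T_\ell\setminus\mathcal T_{\ell+1}$ is not in $\mathcal E_{\ell+1}$. This gives (ii).

For (iii), let $Y=\bar X_{\ell+1}-\bar X_\ell$. It satisfies $U_HY=0$, is supported on $\mathcal T_\ell\cup\{e_\ell\}$, and equals $1/2$ on $e_\ell$. We have
$$\Phi(\bar X_{\ell+1})-\Phi(\bar X_\ell)=\xi\langle c'',Y\rangle,\qquad c''=c+\frac{\eta}{2\xi}(\bar X_\ell+\bar X_{\ell+1}),$$
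and $c''$ also induces close costs. So this difference is $\xi/2$ times the reduced cost of the entering arc. By Lemma 8(ii), it lies in $[-2\xi R,-\xi R/4]$.

With (7), we obtain $\Phi(X_0)-\Phi(X_\ell)\le3\ell\xi R$ and $\Gamma\ge(S/4-1)\xi R\ge S\xi R/8$. ∎

### 4.4 The lower bound

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\Lambda=\ln(3+\kappa n)$, and let $m$ be an integer with $1\le m\le c_0n/\Lambda$. Each of the following holds for some $n$ points in $\mathbb R^n$ and some initial active set.*

(i) *Every run in which $F_{r+1}$ consists of $\mathrm{supp}(x_r)$ and any number of most violated pairs, at least $\min\{m^2,|E_r|\}$ of them, needs $c_0\kappa m/\Lambda^3$ iterations to halve the gap.*

(ii) *If $m^2$ divides $\tau$ and $\tau<\beta_0\le c_0nm/\Lambda$, then SolveNNQ needs $\min\{\beta_1,\;c_0\kappa nm^2/(\tau\Lambda^4)\}$ iterations to halve the gap.*

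*Proof.* Take $D=m$, so that $1/\eta=\kappa m$. Let $k\ge2$ be the largest integer that satisfies the hypothesis of Lemma 9, and take the corresponding $(H,\omega)$. If there is no such $k$, then $\kappa m=O(1)$. In that case let $H$ be one edge of profit $1$, with $S=1$, $X_0=0$ and $X_1$ optimal; the conclusions of Lemma 9 still hold. In both cases $H$ has $h=O(\Lambda)$ vertices, and $S=\Omega(\kappa m/\Lambda^3)$. For small $c_0$ we have $hm\le n$.

Take an $(m,m)$-expansion, and start with the blocks of $\mathrm{supp}(X_0)$ free. Suppose that the current solution is the uniform vector of $X_\ell$. Suppose also that the next free set consists of its support, the whole block of $e_\ell$, and any other violated pairs. By Lemmas 2(ii) and 9, the uniform vector of $X_{\ell+1}$ satisfies the KKT conditions for that set. So it is the next solution.

In (i), the $m^2$ most violated pairs form the block of $e_\ell$. Each iteration therefore advances by exactly one state. By Lemma 9(iii), the run needs $S/48$ iterations to halve the gap.

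For (ii), take $J=\lfloor n/(hm)\rfloor$ disjoint copies of $H$. Multiply their profits by factors in $[1,\sqrt2]$, chosen so that two different copies never share a negative gradient entry, whatever their states. This excludes only finitely many ratios.

In the sorted list of violated pairs, every group of equal entries then has a size divisible by $m^2$. The block of $e_\ell$ in a copy is a group by itself, and it precedes the other violated pairs of that copy. Since $m^2$ divides $\tau$, the first $\tau$ pairs contain either this whole block or nothing from that copy. So a pruning iteration advances at most $\tau/m^2$ copies by one state each, and leaves the others unchanged.

Consider the first $i$ iterations, where $i<\min\{\beta_1,\,JSm^2/(96\tau)\}$. As long as they prune, they make fewer than $JS/96$ advances, so fewer than $J/96$ copies reach state $S$. Every other copy has a violated block. Hence
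$$|E_r|\ge Jm^2/2\ge nm/(4h)\ge\beta_0$$
for small $c_0$, and by induction all $i$ iterations prune.

By Lemma 9(iii), they lower $f$ by less than $2m\cdot(24\Gamma/S)\cdot(JS/96)=mJ\Gamma/2$. This is at most $g_1/2$. Finally, $JS=\Omega(\kappa n/\Lambda^4)$, and Lemma 2(i) supplies the points. ∎

Taking $m=\lfloor c_0n/\Lambda\rfloor$ in (i) gives $\Omega(\kappa n/\Lambda^4)$ iterations when all violated pairs are freed. Taking $\tau=m^2$ and $\beta_0=3\tau$ in (ii), with $m\le c_0n/(3\Lambda)$, gives the same bound for SolveNNQ until $\beta_1$ is exceeded. By Lemma 1, the first bound is tight up to a power of $\Lambda$, and so is the second at the largest such $\tau$. When $\ln\kappa$ is a small constant times $n$, part (i) with $m=1$ is exponential in $n$, whereas the monotone rule still needs only $O(n)$ iterations.

## 5 Conclusion

We determined the worst-case halving time of the two rules of SolveNNQ on the ZHLG problem, over all point sets and starts. For fixed positive $\mu$ and $\rho$, it is $\Theta(\nu^{1/6})$ for the monotone rule, and no admissible rule does better. For the pruning rule with all violated variables freed, it is $\nu^{1/2}$ up to logarithmic factors.

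Three questions remain. Our point sets have growing dimension, and a smaller exponent may hold in the plane. For small batches, there is a gap of roughly $\nu/\tau$ between Lemma 1 and Theorem 3. Finally, the cycle decomposition relies on the incidence structure of the Hessian, and we do not know an analogue for the proximity graph of Daitch et al.
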